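\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{times,fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem*{theorem*}{Theorem}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ber}{\mathsf{Ber}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tp}{^{\mathsf T}}

\title{Quasilinear Trapdoored Matrices from Unstructured Low-Noise LPN}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trapdoored matrix looks uniformly random to efficient observers, yet has a small secret circuit for multiplying it by a vector. To our knowledge, circuits of quasilinear size have so far required assumptions about structured codes, such as Ring-LPN, or new conjectures.

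We obtain them from ordinary learning parity with noise (LPN), over any fixed finite field. If LPN with dimension $k$, $4k$ samples and noise rate $(\log k)^c/k$ is polynomially hard, for some $c>1$, then there are $n\times n$ trapdoored matrices with circuits of size $O(n\log^c n)$. This improves the bound $n^{1+\varepsilon}$ that Vaikuntanathan and Zamir derived from polynomially hard LPN. Under the same assumption we construct pseudorandom invertible matrices that are products of $O(n\log^c n)$ elementary matrices.

We also show that a product of just \emph{two} sparse matrices can be pseudorandom. The factors have $O(n^{2-\delta})$ nonzero entries if LPN with noise rate $k^{-\delta}$ and polynomially many samples is polynomially hard. They have barely more than $n\log^2 n$ if LPN with noise rate $\tau/k$, for $k\ge\tau^2$, is $2^{\Omega(\tau)}$-hard. Unconditionally, $\Omega(n\log n)$ nonzero entries are necessary.
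\end{abstract}

\section{Introduction}

Multiplying a random $n\times n$ matrix by a vector requires a circuit of nearly quadratic size. An efficient algorithm, however, cannot tell a random matrix from a pseudorandom one, and a pseudorandom matrix may have a much smaller circuit. Vaikuntanathan and Zamir~\cite{VZ25} used this gap to speed up randomized algorithms. Independently, Braverman and Newman~\cite{BN25} used it to delegate linear algebra securely. Both works rely on \emph{trapdoored matrices}, which meet two requirements:
\begin{itemize}
\item \textbf{Indistinguishability:} The matrix, written out in full, passes every efficient test of uniformity.
\item \textbf{Efficient Multiplication:} Whoever samples the matrix $M$ also obtains a small circuit for $v\mapsto Mv$.
\end{itemize}

The main construction of~\cite{VZ25} has circuits of size $n^{1+\varepsilon}$, assuming polynomial hardness of learning parity with noise (LPN). It writes a matrix as a low-rank product plus sparse noise and then treats both factors recursively. Each level of this recursion doubles the cost per coordinate, which keeps it from reaching quasilinear size even under stronger hardness assumptions (see Section~\ref{sec:related}). We give a different recursion, whose total cost is within a constant factor of the cost of one sparse noise matrix.

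\subsection{Our Results}

Fix a finite field $\F$. We write the noise rate of LPN in dimension $k$ as $t(k)/k$. We always take $t$ to be \emph{regular}: it is efficiently computable and, for large $k$, we have $1\le t(k)\le k/2$, with $t(k)$ nondecreasing and $t(k)/k$ nonincreasing.

\begin{theorem*}[Section~\ref{sec:lpn}]
Suppose that LPN over $\F$ with noise rate $t(k)/k$ and $4k$ samples is polynomially hard. Then there are $n\times n$ trapdoored matrices with circuits of size $O(n\,t(n))$. If hardness holds with $2k^2$ samples, the circuits can also have depth $O(\log^* n)$, with unbounded fan-in.
\end{theorem*}

The base construction of~\cite{VZ25} assumes polynomial hardness for $t(k)=(\log k)^c$ with $c>1$. From this assumption we get size $O(n\log^c n)$. At this noise rate LPN can be solved in quasipolynomial time, so one may prefer the more conservative rate $k^{-\delta}$, for a constant $0<\delta<1$. There our bound is $O(n^{2-\delta})$, compared with $n^{2-\delta+\varepsilon}$ in~\cite{VZ25}. We do not obtain quasilinear size for a fixed $\delta$.

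Our second result concerns the simplest form a trapdoor could take, a factorization into two sparse matrices. The \emph{weight} of a vector or matrix is its number of nonzero entries.

\begin{theorem*}[Section~\ref{sec:two}]
There are efficiently samplable $P,Q\in\F^{n\times 2n}$ for which $PQ\tp$ is pseudorandom, with weight
\begin{itemize}
\item $O(n^{2-\delta})$, if LPN with noise rate $k^{-\delta}$ and polynomially many samples is polynomially hard;
\item $O(n\tau^2)$ for any efficiently computable $\tau=\omega(\log n)$, if LPN with noise rate $\tau/k$ is $2^{\Omega(\tau)}$-hard in all dimensions $k\geq\tau^2$ (Conjecture~\ref{conj:exp} with $\beta=1$).
\end{itemize}
Unconditionally, a pseudorandom product of two matrices needs total weight $\Omega(n\log n)$.
\end{theorem*}

Our third result supports the inverse and the determinant, at no asymptotic cost and with no further assumption.

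\begin{theorem*}[Section~\ref{sec:inv}]
Suppose that LPN over $\F$ with noise rate $t(k)/k$ and $4k$ samples is polynomially hard. Then one can efficiently sample $O(n\,t(n))$ elementary matrices whose product $G$ is indistinguishable from a uniform element of $GL_n(\F)$. This list gives $\det G$, and circuits of size $O(n\,t(n))$ for $G$, $G^{-1}$ and their transposes.
\end{theorem*}

\paragraph{An Overview of the Techniques.}
We run the recursion on random matrices of \emph{half rank}, and increase their rank and their size in separate steps.

To increase the rank of a random product $AB\tp$ of rank $k$, we add $ef\tp$, where both $e$ and $f$ have density $t(k)/k$. The product $AB\tp$ supplies an LPN mask first for $e$ and then for $f$, so the sum looks like a random product of rank $k+1$. Repeating this step alone gives the two sparse factors.

To increase the size, we append sparse combinations of the existing rows, and likewise for columns. A $2k\times2k$ matrix of rank $k$ has enough redundancy for the dual form of LPN to hide these combinations. Together the two steps double both size and rank, using \emph{one} copy of the smaller circuit and $O(k\,t(k))$ new wires. The costs therefore form a geometric series. We can start from a dense matrix of side about $\sqrt n$, so every LPN instance has dimension at least $\sqrt n$ and polynomial hardness suffices.

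\subsection{Motivating Applications}

Our matrices can be substituted for those of~\cite{VZ25} in their applications over finite fields. Under the assumption of our first theorem, a product with an arbitrary $n\times n$ matrix, on either side, costs $O(n^2t(n))$ operations.

Section~\ref{sec:apps} gives two consequences for circuit complexity. Raz~\cite{Raz26} observed that trapdoored matrices obstruct natural proofs of lower bounds for linear maps. Under the assumptions of our second theorem, the obstruction is already present at depth two. Next, polynomial hardness of binary LPN at noise rate $(\log k)^c/k$ implies that the minimum size of a CNOT circuit for a given matrix cannot be efficiently approximated within a factor $o(n/\log^{c+1}n)$. A factor $O(n/\log n)$ is achievable.

\subsection{Related Work}\label{sec:related}

\paragraph{Constructions from LPN.}
The pseudorandomness of a low-rank matrix plus sparse noise goes back to Alekhnovich~\cite{Ale03}. It underlies the recursive constructions of~\cite{VZ25,BN25}, and the latter already uses geometrically decreasing dimensions. Braverman, Jain and Newman~\cite{BJN26} summarize the cost of the known LPN-based constructions as $n^{1+o(1)}$ times the security parameter.

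The preprint~\cite{VZ25} also states a bound of $n\cdot\poly(\log n)$ under subexponential LPN, but its recurrence does not give that bound. The recurrence is
\[
T(n_i)=2\,\frac{n_i}{n_{i+1}}\,T(n_{i+1})+p_in_i^2,\qquad n_0=n,\qquad T(n_\ell)=n_\ell^2,
\]
and hardness requires $p_in_{i+1}\ge1$. Level $i$ thus contributes at least $2^in\cdot n_i/n_{i+1}$, and the base contributes $2^\ell n\cdot n_\ell$. If the total is $n2^s$, then $\ell\le s$, and $n_\ell$ and all the ratios $n_i/n_{i+1}$ are at most $2^s$. Hence $\log n\le s(s+1)$, and the cost is $n\cdot2^{\Omega(\sqrt{\log n})}$ for every choice of parameters.

\paragraph{Constructions from other assumptions.}
Benhamouda et al.~\cite{BCH25} multiply a quasi-cyclic matrix by a sparse one. Under Ring-LPN this costs $O(n\,t(n))$ plus one polynomial multiplication; see also \cite[Lemma~2.6]{HL26}. Our first theorem removes both the ring structure and the polynomial multiplication. Hhan and Lee~\cite{HL26} construct trapdoored invertible matrices with a known determinant. Their cost is $n^{1+\varepsilon}$ under polynomially hard Ring-LPN, and $n\cdot\poly(\log n)$ under a subexponential version. Our third theorem reaches quasilinear size from polynomial hardness of the unstructured problem. There is also a McEliece-based construction in~\cite{VZ25}, as well as heuristic candidates built from linear-time encodable codes~\cite{BCH25} and from short random walks of elementary matrices~\cite{Sot16,BJN26}.

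\paragraph{Related circuits.}
A single recursive call between two sparse layers is the shape of Spielman's codes~\cite{Spi96}. Middle layers with a range of densities, and recursions of depth $\log^*n$, appear in superconcentrators~\cite{DDPW83} and in shallow encoders for good codes~\cite{GHKPV13}. Variable densities also appear in the variable-density LPN assumption of~\cite{BCG20}, which we do not use.

\section{Trapdoored Matrices}

Logarithms are to base two. A \emph{linear circuit} is an acyclic circuit in which every gate computes an $\F$-linear combination of any number of inputs. Its \emph{size} is its number of wires, so a circuit of size $s$ is evaluated with $O(s)$ field operations. We write $\Delta_T(X,Y)$ for the largest advantage with which a Boolean circuit of size $T$ distinguishes $X$ from $Y$. Two ensembles indexed by $n$ are \emph{indistinguishable} if $\Delta_{T(n)}$ is negligible in $n$ for every polynomial $T$.

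\begin{definition}[Trapdoored Matrices, after~\cite{VZ25,BN25}]
A family of trapdoored matrices of size $s(n)$ is a $\poly(n)$-time sampler of pairs $(M,C)$ with two properties. First, $C$ is always a linear circuit of size at most $s(n)$ for the map $v\mapsto Mv$. Second, $M$ is indistinguishable from a uniform element of $\F^{n\times n}$.
\end{definition}

Rectangular matrices are obtained as top-left corners of square ones. We ignore the exponentially small errors that come from sampling with finitely many random bits.

We use two standard facts. First, a union bound over nonzero kernel vectors gives, for $k\le N$,
\begin{equation}\label{eq:rank}
\Pr_{A\gets\F^{N\times k}}[\operatorname{rank}A<k]\le|\F|^{k-N}\le2^{k-N}.
\end{equation}
Second, by the Chernoff bound, a sum of independent indicator variables with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/3}$.

\begin{definition}[Random Products]
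$\cL(N,k)$ is the distribution of $AB\tp$, where $A,B\in\F^{N\times k}$ are independent and uniform. We allow $k>N$.
\end{definition}

If $A$ has full row rank, then $AB\tp$ is uniform. Applying~\eqref{eq:rank} to $A\tp$ shows that
\begin{equation}\label{eq:full}
\text{for $K\ge2n$, the distribution $\cL(n,K)$ is within statistical distance $2^{-n}$ of uniform.}
\end{equation}

\section{Quasilinear Trapdoored Matrices from the LPN Assumption}\label{sec:lpn}

\subsection{The LPN Assumption}

Let $\Ber_p$ be the distribution on $\F$ that gives $0$ with probability $1-p$ and a uniform nonzero element otherwise. The LPN problem~\cite{BFKL93,Ale03} with dimension $k$, $N$ samples and noise rate $p$ has advantage
\[
\Adv_T(k,N,p):=\Delta_T\big((A,As+e),\,(A,u)\big).
\]
Here $A\in\F^{N\times k}$, $s\in\F^k$ and $u\in\F^N$ are uniform, $e\sim\Ber_p^N$, and all four are independent. The advantage is nondecreasing in $N$, since samples can be ignored.

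\begin{conjecture}[Polynomial LPN with noise rate $t(k)/k$ and $N(k)$ samples]\label{conj:lpn}
For every polynomial $T$, the function $\Adv_{T(k)}(k,N(k),t(k)/k)$ is negligible in $k$.
\end{conjecture}

Guessing a set of noiseless samples solves the problem in time $2^{O(t(k))}\poly(k)$, so the conjecture needs $t(k)=\omega(\log k)$. It is the polynomial LPN conjecture of~\cite{VZ25}, stated for circuits.\footnote{Circuits are only a convenience. Our proofs from Conjecture~\ref{conj:lpn} use polynomially many efficiently samplable hybrids, with $n$ and $k$ polynomially related. Given a challenge of dimension $k$, a uniform reduction can estimate the signed gaps of all hybrid steps that use this dimension, for all relevant $n$, and pick the best. So hardness against uniform algorithms gives indistinguishability against uniform algorithms.}
The next assumption is stronger. We use it only for Theorem~\ref{thm:two}(b) and its consequence for natural proofs.

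\begin{conjecture}[LPN with hardness exponent $\beta\in(0,1{]}$]\label{conj:exp}
There is a constant $\alpha>0$ such that, for all sufficiently large integers $\tau$ and all $k\ge\tau^2$,
\[
\Adv_T(k,T,\tau/k)\le 1/T,\qquad\text{where } T=\lfloor2^{\alpha\tau^\beta}\rfloor .
\]
\end{conjecture}

For $\beta=1$, this says that the guessing attack is optimal up to the constant in the exponent.

\subsection{The Construction}

\begin{theorem}\label{thm:main}
Let $t$ be regular. Under Conjecture~\ref{conj:lpn} with $N(k)=4k$, there is a family of trapdoored matrices of size $O(n\,t(n))$. Under the conjecture with $N(k)=2k^2$, there is such a family whose circuits also have depth $O(\log^*n)$.
\end{theorem}

We begin with the two basic steps. In both lemmas $T'=T+\poly(N,k)$. The reductions are randomized, and their random choices can be fixed by averaging.

\paragraph{Increasing the Rank.}

\begin{lemma}\label{lem:rank}
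Let $L\sim\cL(N,k)$ and $e,f\sim\Ber_p^N$ be independent. Then
\[
\Delta_T\big(L+ef\tp,\ \cL(N,k+1)\big)\le2\,\Adv_{T'}(k,N,p).
\]
\end{lemma}

\begin{proof}
Write $L=AB\tp$. Let $s\in\F^k$ and $u,v\in\F^N$ be uniform and independent of everything else, and let $\equiv$ denote equality in distribution. Replacing $B$ by $B+fs\tp$ preserves the joint distribution of $(A,B,e,f)$. Therefore
\[
AB\tp+ef\tp\ \equiv\ A(B+fs\tp)\tp+ef\tp\ =\ AB\tp+(As+e)f\tp .
\]
Given an LPN challenge $(A,y)$, a reduction can sample $B$ and $f$ and output $AB\tp+yf\tp$. So the matrix above can be distinguished from $AB\tp+uf\tp$ with advantage at most $\Adv_{T'}(k,N,p)$.

Similarly, replacing $A$ by $A+us\tp$ preserves the joint distribution of $(A,B,u,f)$, so
\[
AB\tp+uf\tp\ \equiv\ (A+us\tp)B\tp+uf\tp\ =\ AB\tp+u(Bs+f)\tp .
\]
Given a challenge $(B,y)$, a reduction can sample $A$ and $u$ and output $AB\tp+uy\tp$. With a second loss of $\Adv_{T'}(k,N,p)$ we reach $AB\tp+uv\tp=[A\mid u]\,[B\mid v]\tp$, whose distribution is $\cL(N,k+1)$.
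\end{proof}

\paragraph{Increasing the Size.}
For $N\ge2k$, an \emph{$N\times2k$ extension matrix of rate $p$} is a random matrix
\[
S=\begin{pmatrix}I_{2k}\\R\end{pmatrix},\qquad R\sim\Ber_p^{(N-2k)\times2k}.
\]
The next lemma rests on the standard passage from LPN to its dual form (compare~\cite{MM11}), whose proof we include.

\begin{lemma}\label{lem:size}
Let $L\sim\cL(2k,k)$, and let $S,\widetilde S$ be $N\times2k$ extension matrices of rate $p$, all independent. Then
\[
\Delta_T\big(SL\widetilde S\tp,\ \cL(N,k)\big)\le2N\big(\Adv_{T'}(k,2k,p)+2^{2-k}\big).
\]
\end{lemma}

\begin{proof}
Put $\eta=\Adv_{T'}(k,2k,p)+2^{2-k}$. Let $H\in\F^{2k\times k}$ and $w\in\F^k$ be uniform, and let $e\sim\Ber_p^{2k}$. We first show that $(H,e\tp H)$ can be distinguished from $(H,w\tp)$ with advantage at most $\eta$.

Take an LPN challenge $(A,y)$ with $2k$ samples, and give up if $\operatorname{rank}A<k$. Otherwise, let the columns of $H$ be a uniformly chosen ordered basis of $\ker A\tp$, and output $(H,y\tp H)$. Conditioned on $A$ having rank $k$, this kernel is a uniform $k$-dimensional subspace of $\F^{2k}$, so $H$ is a uniform matrix of rank $k$. If $y=As+e$, then $y\tp H=e\tp H$, and $e$ is independent of $H$. If $y$ is uniform, then $y\tp H$ is uniform and independent of $H$. By~\eqref{eq:rank}, applied to $A$ and to a uniform $H$, the output is in each case within statistical distance $2^{1-k}$ of the intended distribution. This proves the claim.

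Now write $L=H\widetilde H\tp$, so that $SL\widetilde S\tp=(SH)(\widetilde S\widetilde H)\tp$. The matrix $SH$ consists of $H$ followed by $N-2k$ rows of the form $e\tp H$, with independent vectors $e$. Replace these rows by uniform rows one at a time. Each replacement costs at most $\eta$, because the other rows can be sampled given $H$. Doing the same for $\widetilde S\widetilde H$ leaves two independent uniform $N\times k$ factors.
\end{proof}

\paragraph{The Recursion.}
Let $n$ be large and put $p_j=t(j)/j$. Let $K$ be the power of two with $2n\le K<4n$, and set $k_0=2^{\lceil(\log K)/2\rceil}$. Thus $K\le k_0^2\le2K$. A \emph{schedule} is a sequence of powers of two $k_0<k_1<\dots<k_\ell=K$.

Given a schedule, sample $M_0\sim\cL(2k_0,k_0)$ and store it as a dense matrix. For $0\le i<\ell$, define
\begin{equation}\label{eq:rec}
M_{i+1}=S_iM_i\widetilde S_i\tp+\sum_{j=k_i}^{k_{i+1}-1}e_jf_j\tp\ \in\ \F^{2k_{i+1}\times2k_{i+1}} .
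\end{equation}
Here $S_i,\widetilde S_i$ are $2k_{i+1}\times2k_i$ extension matrices of rate $p_{k_i}$, and $e_j,f_j\sim\Ber_{p_j}^{2k_{i+1}}$. All choices are independent. The output $M$ is the top-left $n\times n$ corner of $M_\ell$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze an arbitrary schedule, and then choose one for each assertion.

\emph{Indistinguishability.}
In hybrid $i$, draw $M_i$ from $\cL(2k_i,k_i)$, carry out the remaining steps~\eqref{eq:rec}, and output the corner. Hybrid $0$ is the construction. Hybrid $\ell$ is $\cL(n,K)$, which is within $2^{-n}$ of uniform by~\eqref{eq:full}.

To pass from hybrid $i$ to hybrid $i+1$, first use Lemma~\ref{lem:size} to replace $S_iM_i\widetilde S_i\tp$ by a sample of $\cL(2k_{i+1},k_i)$. Then apply Lemma~\ref{lem:rank} for $j=k_i,\dots,k_{i+1}-1$, in this order. The application for $j$ absorbs $e_jf_j\tp$ and turns $\cL(2k_{i+1},j)$ into $\cL(2k_{i+1},j+1)$. In every replacement, the other ingredients are independent of the replaced part, and the reduction samples them itself.

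This passage uses LPN at most $6k_{i+1}$ times. Each use has a dimension $j\in[k_i,k_{i+1})$, noise rate $p_j$, and at most $2k_{i+1}$ samples. Since $\sum_ik_{i+1}\le2K$, a circuit of size $T$ distinguishes $M$ from uniform with advantage at most
\begin{equation}\label{eq:adv}
12K\Big(\max_{i}\ \max_{k_i\le j<k_{i+1}}\Adv_{T+\poly(n)}(j,2k_{i+1},p_j)+2^{2-k_0}\Big)+2^{-n}.
\end{equation}
Every dimension $j$ here is at least $\sqrt n$. So~\eqref{eq:adv} is negligible in $n$ for polynomial $T$, provided that Conjecture~\ref{conj:lpn} holds with $N(j)\ge2k_{i+1}$ for $k_i\le j<k_{i+1}$.

\emph{Size and depth.}
The circuit for $M_{i+1}$ has a first layer that computes $\widetilde S_i\tp v$ and all the scalars $f_j\tp v$. It then runs the circuit for $M_i$ once, to get $z=M_i\widetilde S_i\tp v$. Its last layer computes $S_iz+\sum_je_j(f_j\tp v)$. The final depth is therefore $2\ell+1$.

The matrix $M_0$ and the identity blocks of the extension matrices use $O(K)$ wires. Every other wire is a nonzero entry of a random block or of some $e_j$ or $f_j$. The expected number of these in step $i$ is at most
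\[
2\cdot2k_{i+1}\cdot2k_i\,p_{k_i}+2\cdot2k_{i+1}\sum_{j=k_i}^{k_{i+1}-1}\frac{t(j)}{j}
\ \le\ 12\,t(K)\,k_{i+1}\log\frac{k_{i+1}}{k_i},
\]
where we used $\sum_{j=k}^{2k-1}1/j\le1$ and $k_{i+1}\ge2k_i$. Put
\[
W=t(K)\sum_{i<\ell}k_{i+1}\log\frac{k_{i+1}}{k_i}\ \ge\ K .
\]
By the Chernoff bound, the total number of such entries exceeds $24W$ with probability at most $e^{-4K}$. In that event the sampler outputs the zero matrix, which changes its distribution negligibly. The circuit then always has size $O(W)$. Regularity gives $t(K)\le4t(n)$, so it remains to find schedules with $W=O(K\,t(K))$.

\emph{The first schedule.}
Take $k_{i+1}=2k_i$. Then $W\le2K\,t(K)$. Dimension $j\ge k_i$ is used with at most $4k_i\le4j$ samples. This proves the first assertion.

\emph{The second schedule.}
Write $k_i=K/2^{a_i}$, so that $a_0=\lfloor(\log K)/2\rfloor$. While $a_i>16$, set $a_{i+1}=2\lceil\log a_i\rceil$, which is at most $2a_i/3$. Once $a_i\le16$, set $a_{i+1}=0$ and stop. This takes $\ell=O(\log^*n)$ steps. A step with $a_i>16$ satisfies
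\[
k_{i+1}\log\frac{k_{i+1}}{k_i}\le\frac{K}{a_i^2}\cdot a_i=\frac K{a_i}.
\]
These terms sum to at most $3K/16$, since the $a_i$ decrease geometrically. The last step contributes at most $16K$. Hence $W\le17K\,t(K)$. Dimension $j$ is used with at most $2K\le2k_0^2\le2j^2$ samples. This proves the second assertion.
\end{proof}

\paragraph{Multiplication on Either Side.}
Transposing~\eqref{eq:rec} exchanges $S_i$ with $\widetilde S_i$ and $e_j$ with $f_j$. The same trapdoor therefore gives a circuit for $M\tp$ with the same bounds on size and depth.

\section{Trapdoored Matrices with Two Sparse Factors}\label{sec:two}

\subsection{The Construction}

\begin{theorem}\label{thm:two}
In each of the following cases there is an efficient sampler of $P,Q\in\F^{n\times2n}$, always of the stated weight, such that $PQ\tp$ is indistinguishable from uniform.
\begin{enumerate}
\item[(a)] Let $0<\delta<1$, and assume Conjecture~\ref{conj:lpn} with noise rate $k^{-\delta}$ and $\lceil k^{1/(1-\delta)}\rceil$ samples. The weight is $O(n^{2-\delta})$.
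\item[(b)] Assume Conjecture~\ref{conj:exp} with exponent $\beta$, and let $\tau(n)=\omega(\log^{1/\beta}n)$ be an efficiently computable integer function. The weight is $O(n\tau^2)$.
\end{enumerate}
\end{theorem}

In particular, Conjecture~\ref{conj:exp} with any $\beta>0$ gives weight $n\cdot\poly(\log n)$.

\begin{proof}
We will choose an integer $k_0\le n$ and rates $p_j$ for $k_0\le j<2n$. Sample uniform $A,B\in\F^{n\times k_0}$ and vectors $e_j,f_j\sim\Ber_{p_j}^n$, all independently. Set
\[
P=[A\mid e_{k_0}\mid\dots\mid e_{2n-1}],\qquad Q=[B\mid f_{k_0}\mid\dots\mid f_{2n-1}].
\]
Then $PQ\tp=AB\tp+\sum_je_jf_j\tp$. Apply Lemma~\ref{lem:rank} for $j=k_0,\dots,2n-1$ in order, and then~\eqref{eq:full}. This shows that a circuit of size $T$ distinguishes $PQ\tp$ from uniform with advantage at most
\begin{equation}\label{eq:two}
2\sum_{j=k_0}^{2n-1}\Adv_{T+\poly(n)}(j,n,p_j)+2^{-n}.
\end{equation}
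The expected total weight is at most $\mu=2n(k_0+\sum_jp_j)$, and $\mu\ge2n$. If the weight exceeds $2\mu$, which has probability at most $e^{-\mu/3}$, we output zero matrices instead.

For (a), take $k_0=\lceil n^{1-\delta}\rceil$ and $p_j=j^{-\delta}$. Then $\mu=O(n^{2-\delta})$. Each $j\ge k_0$ satisfies $n\le j^{1/(1-\delta)}$, so the assumption makes~\eqref{eq:two} negligible in $n$ for polynomial $T$.

For (b), we may assume $\tau^2\le n$, since otherwise uniform dense factors meet the bound by~\eqref{eq:full}. Take $k_0=\tau^2$ and $p_j=\tau/j$. Then $\mu=O(n\tau^2+n\tau\log n)=O(n\tau^2)$. The quantity $2^{\alpha\tau^\beta}$ is $n^{\omega(1)}$, so it eventually exceeds both the number of samples and the size of the reduction. Every summand in~\eqref{eq:two} is then at most $1/\lfloor2^{\alpha\tau^\beta}\rfloor$, and the sum is negligible.
\end{proof}

\subsection{A Lower Bound}

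For $\beta=1$, the weight in Theorem~\ref{thm:two}(b) is optimal up to a factor barely larger than $\log n$. To see this, we turn the random-subset argument for superconcentrators~\cite{DDPW83,Pud94} into an efficient test.

\begin{theorem}\label{thm:lower}
There is a randomized polynomial-time test that accepts a uniform $n\times n$ matrix with probability at least $1/2$, and accepts $PQ\tp$ with probability at most $1/4$ whenever $P$ and $Q$ have total weight at most $(n\log n)/16$. The factors may have any number of columns.
\end{theorem}

\begin{proof}
Given $M$, choose $r$ uniformly among the powers of two in $[1,n]$. There are at least $\log n$ of them. Choose independent uniform sets $I,J\subseteq[n]$ of size $r$, and accept with probability $\operatorname{rank}(M_{I,J})/r$.

If $M$ is uniform, each column of $M_{I,J}$ lies outside the span of the preceding ones with probability at least $1/2$. The expected rank is thus at least $r/2$.

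Now let $M=PQ\tp=\sum_gP_gQ_g\tp$, where $P_g$ and $Q_g$ are the $g$-th columns. Let $d_g$ be their combined weight, and discard terms with $d_g=0$. Term $g$ vanishes on $I\times J$ unless $I$ meets the support of $P_g$ and $J$ meets that of $Q_g$. For fixed $r$, the expected rank is therefore at most $\sum_g\min\{1,(d_gr/n)^2\}$. Summing separately over the powers of two with $r\le n/d_g$ and with $r>n/d_g$ gives
\[
\sum_r\frac1r\min\Big\{1,\frac{d_g^2r^2}{n^2}\Big\}\le\frac{2d_g}n+\frac{2d_g}n .
\]
The acceptance probability is at most $4\sum_gd_g/(n\log n)\le1/4$.
\end{proof}

\section{Trapdoored Invertible Matrices}\label{sec:inv}

A \emph{transvection} adds a multiple of one coordinate to a different coordinate. A \emph{scaling} multiplies one coordinate by a nonzero scalar.

\begin{theorem}\label{thm:inv}
Let $t$ be regular, and assume Conjecture~\ref{conj:lpn} with $N(k)=4k$. There is an efficient sampler of a list of $O(n\,t(n))$ transvections and one scaling whose product $G$ is indistinguishable from a uniform element of $GL_n(\F)$.
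\end{theorem}

The determinant of $G$ is the scalar in the scaling. Reversing the list and inverting or transposing its members gives lists for $G^{-1}$ and $G\tp$. To prove the theorem, we first show that the matrices of Section~\ref{sec:lpn} can be applied without workspace.

\begin{lemma}\label{lem:inplace}
Let $X$ be a top-left $a\times b$ corner of an $m\times m$ matrix sampled as in Theorem~\ref{thm:main}. From the sampler's choices one can efficiently write the map $(x,y)\mapsto(x,y+Xx)$ on $\F^b\times\F^a$ as a product of $O(m\,t(m))$ transvections.
\end{lemma}

\begin{proof}
If the sampler output the zero matrix there is nothing to do. Otherwise we handle every top-left corner of every $M_i$, by induction on $i$. A corner of $M_0$ needs one transvection per nonzero entry. For an $a\times b$ corner of $M_{i+1}$, we add the terms of~\eqref{eq:rec} to $y$ one after another.

Consider a term $ef\tp$, restricted to the corner, with $f\ne0$. Pick $c$ with $f_c\neq0$. Add $\sum_{j\ne c}(f_j/f_c)x_j$ to $x_c$, add $f_cx_c\,e$ to $y$, and undo the first operation. The number of transvections is at most the weight of $e$ plus twice that of $f$.

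For the remaining term, put $a'=\min\{a,2k_i\}$ and $b'=\min\{b,2k_i\}$. The corner of $S_iM_i\widetilde S_i\tp$ equals
\[
\begin{pmatrix}I_{a'}\\R\end{pmatrix}X'\begin{pmatrix}I_{b'}&\widetilde R\tp\end{pmatrix},
\]
where $X'$ is the $a'\times b'$ corner of $M_i$. The matrices $R$ and $\widetilde R$ consist of the first $a-a'$ and $b-b'$ rows of the random blocks, and may be empty. Split $x=(x_1,x_2)$ and $y=(y_1,y_2)$ accordingly, and perform in order
\[
x_1\mathrel{+}=\widetilde R\tp x_2,\qquad
y_2\mathrel{-}=Ry_1,\qquad
y_1\mathrel{+}=X'x_1,\qquad
y_2\mathrel{+}=Ry_1,\qquad
x_1\mathrel{-}=\widetilde R\tp x_2 .
\]
Let $z=X'(x_1+\widetilde R\tp x_2)$, in terms of the initial values. These operations add $z$ to $y_1$, add $Rz$ to $y_2$, and restore $x$, as required. The middle operation is the only recursive call. Over the whole recursion, each nonzero entry of $M_0$, of a random block, or of some $e_j$ or $f_j$ accounts for at most two transvections. There are $O(m\,t(m))$ such entries.
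\end{proof}

Next we sample $GL_m(\F)$ one coset at a time, as in the subgroup algorithm of Diaconis and Shahshahani~\cite{DS87}. Factorizations into a few block shears are also used in~\cite{BJN26}.

\begin{lemma}\label{lem:coset}
Let $m\ge3$ and $h=\lfloor m/3\rfloor$. Let $X,Y\in\F^{h\times(m-h)}$, $Z\in\F^{(m-h)\times h}$ and $G'\in GL_{m-h}(\F)$ be independent and uniform. Then
\begin{equation}\label{eq:shear}
G=\begin{pmatrix}I&Y\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\Z&I\end{pmatrix}
\begin{pmatrix}I&X\\0&I\end{pmatrix}
\begin{pmatrix}I&0\\0&G'\end{pmatrix}
\end{equation}
is within statistical distance $2^{1-h}$ of uniform on $GL_m(\F)$.
\end{lemma}

\begin{proof}
Let $\Gamma$ be the subgroup that fixes each of the first $h$ standard basis vectors. The product of the last two factors is $\left(\begin{smallmatrix}I&XG'\\0&G'\end{smallmatrix}\right)$, which is uniform on $\Gamma$. Given $Y$ and $Z$, the matrix $G$ is therefore uniform on a left coset of $\Gamma$. Two invertible matrices lie in the same left coset exactly when their first $h$ columns agree. So it suffices to compare the first $h$ columns of $G$, namely $\left(\begin{smallmatrix}I+YZ\\Z\end{smallmatrix}\right)$, with a uniform $m\times h$ matrix of rank $h$.

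By~\eqref{eq:rank} and $m-2h\ge h$, the matrix $Z$ has rank $h$ except with probability $2^{-h}$. For each such $Z$, the product $YZ$ is uniform. Conditioned on this event, the first $h$ columns are thus uniform on the set $\Omega$ of $m\times h$ matrices whose lower block has rank $h$. The set $\Omega$ contains at least a $1-2^{-h}$ fraction of all $m\times h$ matrices, and hence of those of rank $h$. The two errors sum to at most $2^{1-h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
We sample $G_m\in GL_m(\F)$ recursively, starting at $m=n$. If $m\le\sqrt n$, choose $G_m$ uniformly. Gaussian elimination writes it as $O(m^2)=O(n)$ transvections and one scaling. Otherwise use~\eqref{eq:shear} with $G'=G_{m-h}$, taking $X,Y,Z$ to be corners of three independent $m\times m$ matrices from Theorem~\ref{thm:main}.

By Lemma~\ref{lem:inplace}, a level of side $m$ contributes $O(m\,t(m))$ transvections. The sides decrease geometrically, so the total is $O(n\,t(n))$.

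We used $O(\log n)$ independent trapdoored matrices, each of side between $\sqrt n$ and $n$. Replacing them one at a time by uniform matrices changes the acceptance probability of any $\poly(n)$-size circuit negligibly. After these replacements, Lemma~\ref{lem:coset} and induction show that $G_n$ is within statistical distance $O(\log n)\cdot2^{-\sqrt n/3}$ of uniform.
\end{proof}

\section{Consequences for Linear Circuits}\label{sec:apps}

\paragraph{Natural Proofs.}
Following~\cite{RR97,Raz26}, a \emph{natural property} is a sequence of sets $\mathcal P_n\subseteq\F^{n\times n}$ of density at least $1/\poly(n)$ whose membership problem has Boolean circuits of size $\poly(n)$. It is \emph{useful} against a class of matrices if, for infinitely many $n$, the set $\mathcal P_n$ contains no member of the class.

\begin{corollary}
Under either assumption of Theorem~\ref{thm:two}, no natural property is useful against products of two matrices that obey the corresponding weight bound. Under the assumptions of Theorem~\ref{thm:main}, none is useful against linear circuits that obey its bounds.
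\end{corollary}

\begin{proof}
Our samples always belong to the class in question. For infinitely many $n$, a useful property would reject all of them and accept a uniform matrix with probability $1/\poly(n)$. This contradicts indistinguishability.
\end{proof}

Thus polynomial hardness of LPN at every noise rate $k^{-\delta}$, with polynomially many samples, excludes natural proofs of any $n^{1+\varepsilon}$ lower bound for depth-two linear circuits over $\F$. Arguments that exploit the structure of a particular matrix are unaffected.

\paragraph{Circuit Minimization.}
For $G\in GL_n(\F_2)$, let $\mathsf{opt}(G)$ be the least number of transvections, or CNOT gates, with product $G$. Computing it is known to be APX-hard~\cite{AAA26}.

\begin{corollary}
Let $t$ be regular, and assume Conjecture~\ref{conj:lpn} over $\F_2$ with $N(k)=4k$. Then no polynomial-time algorithm approximates $\mathsf{opt}$ within a factor $o\big(n/(t(n)\log n)\big)$.
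\end{corollary}

\begin{proof}
At most $n^{2s}$ matrices have $\mathsf{opt}\le s$, whereas $|GL_n(\F_2)|\ge2^{n^2-2}$. So a uniform invertible matrix has $\mathsf{opt}>n^2/(4\log n)$ with probability $1-o(1)$. The matrices of Theorem~\ref{thm:inv} always have $\mathsf{opt}=O(n\,t(n))$. An approximation within the stated factor would distinguish the two distributions.
\end{proof}

For polylogarithmic $t$ this is tight up to a polylogarithmic factor. Indeed, let $m$ count the indices at which the row or column of $G$ differs from that of the identity. Every such index is touched by a gate, so $\mathsf{opt}(G)\ge m/2$. On the other hand, every invertible $m\times m$ binary matrix can be efficiently written with $O(m^2/\log m)$ gates~\cite{PMH08}. This gives an $O(n/\log n)$-approximation.

\section{Summary, Discussion and Open Problems}

Under polynomially hard LPN with noise rate $t(k)/k$, a pseudorandom matrix can be applied at asymptotically the cost of one noise matrix, $O(n\,t(n))$. The same holds for a pseudorandom invertible matrix and its inverse. Several questions remain.
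\begin{itemize}
\item Since LPN needs $t(k)=\omega(\log k)$, our bounds stop just above $n\log n$. Does a standard assumption give trapdoored matrices of linear size?
\item Does subexponential hardness at a fixed noise rate $k^{-\delta}$ give quasilinear size? Our bound in that regime is $O(n^{2-\delta})$.
\item For two factors, is the right weight closer to $n\log n$ or to $n\log^2n$?
\item The transvections in Theorem~\ref{thm:inv} are strongly correlated. Can LPN also establish the pseudorandomness of a short product of \emph{independent} transvections, as conjectured in~\cite{BJN26}? Our results address neither this conjecture nor the conjecture on Kac's walk over the reals in~\cite{VZ25}.
\end{itemize}

\end{document}
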